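# Moral Hazard under Ambiguity: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main theorems of Mastrolia and Possamaï [8] on the Holmström–Milgrom problem with uncertain volatility. We keep their setting: exponential utilities, a bounded effort acting on the drift, a bound on the volatilities that the Principal deems possible and, under moral hazard, their rule for selecting the Agent's response. Using one stopping time, we show that the second-best value is unchanged if contracts are required to be, under the Agent's beliefs, a constant plus integrals against the output, its quadratic variation and time. The four additional assumptions made in [8] for this result are not needed. When beliefs are constant intervals, we recover the explicit first-best and second-best solutions from one piecewise linear function.

## 1 Introduction

An employer who cannot see how hard an employee works has to pay for results, and thereby exposes him to risk. Holmström and Milgrom [6] solved this trade-off in continuous time, for a Principal and an Agent with exponential utilities, and found a contract linear in the output. Sannikov [11] later described contracts through the sensitivity of the Agent's continuation value to the output. Cvitanić, Possamaï and Touzi [3] extended this description to controlled volatility, where payments also depend on the quadratic variation.

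Mastrolia and Possamaï [8], and independently Sung [13], studied a volatility that nobody controls and nobody knows. Each party has a set of priors and evaluates a contract under the worst of them. The main results of [8] are the following.

* For general beliefs, the second-best value can be computed over contracts that are linear, in the sense of integration, in the output and its quadratic variation [8, Corollary 4.1].
* When beliefs are constant intervals (the "non-learning" model), the first-best problem [8, Theorems 3.1 and 3.2] and the second-best problem with quadratic cost [8, Theorems 4.1 and 4.2] have explicit solutions.

The obstacle to the first result is a non-decreasing process $K$, which appears in a general contract and need not be absolutely continuous. It is overcome in [8] through a Hamilton–Jacobi–Bellman–Isaacs equation, under four further assumptions:

* **(M)** beliefs are Markovian;
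* **(PPD)** the value function is smooth, satisfies dynamic programming, and is attained;
* **(A)** the Hamiltonian has a suitably regular maximiser;
* **(C)** the equation has a classical solution which gives the restricted value, and a comparison principle holds.

Hernández Santibáñez and Mastrolia [5] removed the need for dynamic programming, in a more general model, by the stochastic Perron method. They work with Markovian data, piecewise constant controls and a comparison principle.

The purpose of this paper is to prove both sets of results directly. For the first, we observe that $K$ does not have to be approximated, because it can be deleted. It costs the Principal money and has no effect on the effort. Deleting it may destroy the integrability of the contract, so we stop the contract when the promised payment falls to $-n$. When this happens the Principal receives $n$ from the Agent, and her loss of utility is $O(e^{-R_Pn})$ uniformly over her priors. None of (M), (PPD), (A), (C) is used.

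In the non-learning model, the total risk premium of a linear contract is piecewise linear in its exposure to the quadratic variation. Its three slopes account for all the cases of [8], in both problems. The first-best upper bound is then Hölder's inequality, as in the work of Martin and Réveillac [7] without ambiguity.

Section 2 sets up the model. Sections 3 and 4 solve the first-best and the second-best problems, and Section 5 compares the arguments with earlier ones. The Appendix, on which the theorems do not depend, shows that the form of the contracts in Section 4 is not a restriction when the Agent's priors are stable under pasting and include those of the Principal.

## 2 The model

### 2.1 The stochastic basis

Let $\Omega=\{\omega\in C([0,T],\mathbb R):\omega_0=0\}$, with canonical process $B$, canonical filtration $(\mathcal F_t)$ and Wiener measure $\mathbb P_0$. A *prior* is the law under $\mathbb P_0$ of
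$$B^\beta:=\int_0^\cdot\beta_s^{1/2}dB_s,$$
where $\beta>0$ is $(\mathcal F_t)$-predictable and $\int_0^T\beta_sds<\infty$ a.s. We write $\langle B\rangle$ for the pathwise quadratic variation, $\widehat\alpha$ for its predictable density, and $\mathcal E$ for the stochastic exponential.

The Agent and the Principal have non-empty sets of priors $\mathcal P_A$ and $\mathcal P_P$. A property holds $\mathcal P$-q.s. if it holds a.s. under every element of $\mathcal P$. Measurability and predictability refer to the intersection, over $\mathcal P_A\cup\mathcal P_P$, of the augmented canonical filtrations.

As in [8], stochastic integrals are taken in versions common to all priors. Under the continuum hypothesis, which is assumed in [8] and here, such an adapted version exists whenever the integrand is predictable and $B$-integrable under every prior [10].

The set $\mathcal A$ of efforts consists of the predictable processes with values in $[0,a_{\max}]$, where $a_{\max}>0$. For $a\in\mathcal A$, put
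$$L^a:=\mathcal E\Big(\int_0^\cdot a_s\widehat\alpha_s^{-1}dB_s\Big),\qquad d\mathbb P^a:=L^a_T\,d\mathbb P,\qquad N^a:=B-\int_0^\cdot a_sds .$$
The following is in force throughout.

**Assumption 2.1.** (i) For every $a\in\mathcal A$, the process $L^a$ is well defined and is a martingale under every $\mathbb P\in\mathcal P_A\cup\mathcal P_P$.

(ii) There is a constant $\Lambda$ such that $\widehat\alpha\le\Lambda$, $dt\otimes d\mathbb P$-a.e., for every $\mathbb P\in\mathcal P_P$.

Part (i) is implicit in the definition of the model in [8], and part (ii) is [8, Assumption 4.1]. By Girsanov's theorem, $N^a$ is a $\mathbb P^a$-local martingale with bracket $\langle B\rangle$.

### 2.2 The contracting problem

The cost $k:[0,a_{\max}]\to\mathbb R$ is continuous, increasing and strictly convex. Let
$$h(z):=\max_{a\in[0,a_{\max}]}\{az-k(a)\},$$
and let $a^\star(z)$ be the unique maximiser. The map $a^\star$ is continuous, $a^\star(0)=0$ and $h(0)=-k(0)$.

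The set $\mathcal C$ of contracts consists of the random variables $\xi$ such that
$$\sup_{a\in\mathcal A}\ \sup_{\mathbb P\in\mathcal P_A\cup\mathcal P_P}\mathbb E^{\mathbb P^a}\big[e^{p|\xi|}\big]<\infty\quad\text{for all }p\ge0 .$$
For $\rho>0$, write $\mathrm{CE}^{\mathbb Q}_\rho(\eta):=-\rho^{-1}\log\mathbb E^{\mathbb Q}[e^{-\rho\eta}]$. Given risk aversions $R_A,R_P>0$, the worst-case certainty equivalents are
$$c^A(\xi,a):=\inf_{\mathbb P\in\mathcal P_A}\mathrm{CE}^{\mathbb P^a}_{R_A}\Big(\xi-\int_0^Tk(a_s)ds\Big),\qquad c^P(\xi,a):=\inf_{\mathbb P\in\mathcal P_P}\mathrm{CE}^{\mathbb P^a}_{R_P}(B_T-\xi).$$
The utility of party $\Psi\in\{A,P\}$ is $\mathcal U_\Psi(c^\Psi)$, where $\mathcal U_\Psi(x):=-e^{-R_\Psi x}$. The Agent's reservation utility is $\mathcal U_A(R_0)$, so he participates when $c^A\ge R_0$. A *best response* to $\xi$ is a maximiser of $c^A(\xi,\cdot)$.

We shall also use
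$$r:=\frac{R_AR_P}{R_A+R_P},\qquad z_F:=\frac{R_P}{R_A+R_P},\qquad a_F:=a^\star(1),$$
$$q(z):=R_Az^2+R_P(1-z)^2=r+(R_A+R_P)(z-z_F)^2. \tag{2.1}$$

### 2.3 Linear contracts in the non-learning model

In the *non-learning model*, $\mathcal P_\Psi$ is the set of all priors under which $\widehat\alpha$ takes its values in a fixed interval $D_\Psi=[\underline\alpha^\Psi,\overline\alpha^\Psi]\subset(0,\infty)$. Assumption 2.1 then holds.

Let $\mathcal Q$ be the set of contracts $zB_T+\frac\gamma2\langle B\rangle_T+\delta$ with $(z,\gamma,\delta)\in\mathbb R^3$. Since $\widehat\alpha$ and the efforts are bounded, $\mathcal Q\subset\mathcal C$. Put $s_\Psi(x):=\max_{\alpha\in D_\Psi}\alpha x$ and, for a constant effort $a$,
$$\xi_{z,\gamma,a}:=R_0+zB_T+\frac\gamma2\langle B\rangle_T+T\big(k(a)-za\big)+\frac T2s_A(R_Az^2-\gamma),$$
$$\pi(z,\gamma):=s_A(R_Az^2-\gamma)+s_P\big(R_P(1-z)^2+\gamma\big).$$

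**Lemma 2.1.** *For every constant effort $a$,*
$$c^A(\xi_{z,\gamma,a},a)=R_0,\qquad c^P(\xi_{z,\gamma,a},a)=T\Big(a-k(a)-\frac12\pi(z,\gamma)\Big)-R_0 .$$

*Proof.* For $\rho>0$ and $u,v\in\mathbb R$,
$$e^{-\rho(uB_T+\frac v2\langle B\rangle_T)}=\mathcal E(-\rho uN^a)_T\;e^{-\rho uaT+\frac\rho2(\rho u^2-v)\langle B\rangle_T}.$$
The stochastic exponential has $\mathbb P^a$-mean one. Under $\mathcal P_\Psi$ we have $\langle B\rangle_T/T\in D_\Psi$, and each constant value in $D_\Psi$ is realised by some prior. Hence
$$\inf_{\mathbb P\in\mathcal P_\Psi}\mathrm{CE}_\rho^{\mathbb P^a}\Big(uB_T+\frac v2\langle B\rangle_T\Big)=uaT-\frac T2s_\Psi(\rho u^2-v).$$
Apply this with $(\rho,u,v)=(R_A,z,\gamma)$ and with $(\rho,u,v)=(R_P,1-z,-\gamma)$. ∎

Let $\alpha^\star:=\overline\alpha^A\wedge\overline\alpha^P$, and let $\mathbb P_\star$ be the prior with $\widehat\alpha\equiv\alpha^\star$. If $D_A\cap D_P\ne\emptyset$, then $\mathbb P_\star\in\mathcal P_A\cap\mathcal P_P$.

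**Lemma 2.2.** *Fix $z$, and set $\gamma_-:=-R_P(1-z)^2$ and $\gamma_+:=R_Az^2$.*

(i) *If $\overline\alpha^P<\underline\alpha^A$, then $\pi(z,\gamma)\to-\infty$ as $\gamma\to+\infty$. If $\overline\alpha^A<\underline\alpha^P$, the same holds as $\gamma\to-\infty$.*

(ii) *If $D_A\cap D_P\neq\emptyset$, then $\min_\gamma\pi(z,\gamma)=\alpha^\star q(z)$, and the set $G(z)$ of minimisers is as follows.*

| Position of the intervals | $G(z)$ |
|---|---|
| $\overline\alpha^P=\underline\alpha^A$ | $[\gamma_+,\infty)$ |
| $\underline\alpha^A<\overline\alpha^P<\overline\alpha^A$ | $\{\gamma_+\}$ |
| $\overline\alpha^P=\overline\alpha^A$ | $[\gamma_-,\gamma_+]$ |
| $\underline\alpha^P<\overline\alpha^A<\overline\alpha^P$ | $\{\gamma_-\}$ |
| $\overline\alpha^A=\underline\alpha^P$ | $(-\infty,\gamma_-]$ |

*If an interval is a single point, several rows may apply, and $G(z)$ is their union.*

*Proof.* The function $\pi(z,\cdot)$ is affine on $(-\infty,\gamma_-]$, $[\gamma_-,\gamma_+]$ and $[\gamma_+,\infty)$, with respective slopes
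$$\underline\alpha^P-\overline\alpha^A\ \le\ \overline\alpha^P-\overline\alpha^A\ \le\ \overline\alpha^P-\underline\alpha^A .$$
Moreover $\pi(z,\gamma_-)=\overline\alpha^Aq(z)$ and $\pi(z,\gamma_+)=\overline\alpha^Pq(z)$. The intervals meet exactly when the first slope is non-positive and the last is non-negative. All the claims follow from the signs of the slopes. ∎

## 3 The first-best: Hölder's inequality

When the Principal dictates the effort, her value is
$$U_0^{P,\rm FB}:=\sup\big\{\mathcal U_P(c^P(\xi,a)):\ \xi\in\mathcal C,\ a\in\mathcal A,\ c^A(\xi,a)\ge R_0\big\}.$$
The next statement contains [8, Theorems 3.1 and 3.2].

**Theorem 3.1.** *Consider the non-learning model.*

(i) *If $D_A\cap D_P=\emptyset$, then $U_0^{P,\rm FB}=0$. This value is approached by the effort $a_{\max}$ and the contracts $\xi_{0,\gamma,a_{\max}}$, with $\gamma\to\pm\infty$ as in Lemma 2.2(i).*

(ii) *If $D_A\cap D_P\ne\emptyset$, then*
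$$U_0^{P,\rm FB}=\mathcal U_P\Big(T\big(h(1)-\tfrac12r\alpha^\star\big)-R_0\Big).$$
*The constant effort $a_F$ is optimal. The contracts in $\mathcal Q$ that are optimal with this effort are exactly the $\xi_{z_F,\gamma,a_F}$ with $\gamma\in G(z_F)$.*

*Proof.* Part (i) follows from Lemmas 2.1 and 2.2(i), since $\mathcal U_P<0$.

For (ii), take any $(\xi,a)\in\mathcal C\times\mathcal A$ and let $\mathbb Q:=\mathbb P_\star^a$. Hölder's inequality, with the conjugate exponents $R_A/r$ and $R_P/r$, reads
$$\mathrm{CE}^{\mathbb Q}_{R_A}(\eta_1)+\mathrm{CE}^{\mathbb Q}_{R_P}(\eta_2)\le \mathrm{CE}^{\mathbb Q}_r(\eta_1+\eta_2).$$
The payoffs of the two parties add up to $B_T-\int_0^Tk(a_s)ds\le N_T^a+Th(1)$. Under $\mathbb Q$, the variable $N_T^a$ is centred Gaussian with variance $\alpha^\star T$. Since $\mathbb P_\star$ is a prior of both parties,
$$c^A(\xi,a)+c^P(\xi,a)\le T\big(h(1)-\tfrac12r\alpha^\star\big).$$
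Together with $c^A\ge R_0$, this gives the upper bound.

Every element of $\mathcal Q$ can be written $\xi_{z,\gamma,a_F}+y$ with $y\in\mathbb R$. By Lemma 2.1, with effort $a_F$ it satisfies the participation constraint if and only if $y\ge0$, and it gives
$$c^P=T\big(h(1)-\tfrac12\pi(z,\gamma)\big)-R_0-y.$$
By Lemma 2.2 and (2.1), $\pi(z,\gamma)\ge\alpha^\star q(z)\ge\alpha^\star r$. So the upper bound is attained exactly when $y=0$, $z=z_F$ and $\gamma\in G(z_F)$. ∎

## 4 Moral hazard and the second-best

We return to arbitrary sets of priors satisfying Assumption 2.1.

### 4.1 Admissible contracts

We recall the formulation of [8, Sections 4.2 and 4.3]. Let $\mathcal Z$ be the set of predictable processes $Z$, $B$-integrable under every prior, such that
$$M^Z:=\mathcal E\Big(-R_P\int_0^\cdot(1-Z_s)\,dN_s^{a^\star(Z)}\Big)$$
is a $\mathbb P^{a^\star(Z)}$-martingale for every $\mathbb P\in\mathcal P_P$. Define
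$$X_t^Z:=R_0+\int_0^tZ_s\,dB_s+\frac{R_A}2\int_0^tZ_s^2\,d\langle B\rangle_s-\int_0^th(Z_s)\,ds .$$
The last integral is finite by the Cauchy–Schwarz inequality, because $h$ is Lipschitz and $\int_0^T\widehat\alpha_s^{-1}ds<\infty$ by Assumption 2.1(i).

The class $\mathcal C^{\rm SB}$ consists of the pairs $(\xi,Z)\in\mathcal C\times\mathcal Z$ such that
$$\xi=y+X_T^Z+K_T,\qquad\mathcal P_A\text{-q.s.}$$
Here $y\ge0$ is a constant, written $Y_0-R_0$ in [8]. The process $K$ is predictable, càdlàg, non-decreasing and null at $0$, with moments of all orders bounded over $\mathcal P_A$. It is also *minimal*: under each $\mathbb P\in\mathcal P_A$, $K_t$ is the essential infimum of $\mathbb E^{\mathbb P'}[K_T|\mathcal F_t]$ over the $\mathbb P'\in\mathcal P_A$ that agree with $\mathbb P$ up to time $t$.

The Agent responds to $(\xi,Z)$ with the effort $a^\star(Z)$. This rule is part of the problem posed in [8], and we return to it in Section 4.4.

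The subclass $\mathfrak C^{\rm SB}$ is obtained by requiring, for some predictable $\Gamma$,
$$K_t=K_t^\Gamma:=\frac12\int_0^t\Big(\widehat\alpha_s\Gamma_s-\inf_{\alpha\in D_A(s,\omega)}\alpha\Gamma_s\Big)ds,$$
where $D_A(s,\omega)$ is the set of variances that the Agent deems possible at $(s,\omega)$. Note that $K^0=0$.

We enclose these two classes between two simpler ones,
$$\mathcal S:=\{(\xi,Z)\in\mathcal C\times\mathcal Z:\ \xi\ge X_T^Z,\ \mathcal P_A\text{-q.s.}\},$$
$$\mathcal S_0:=\{(\xi,Z)\in\mathcal C\times\mathcal Z:\ \xi= X_T^Z,\ \mathcal P_A\text{-q.s.}\},$$
so that
$$\mathcal S_0\subset\mathfrak C^{\rm SB}\subset\mathcal C^{\rm SB}\subset\mathcal S. \tag{4.1}$$

For $\mathcal P\subset\mathcal P_P$, set
$$J_{\mathcal P}(\xi,Z):=\inf_{\mathbb P\in\mathcal P}\mathbb E^{\mathbb P^{a^\star(Z)}}\big[\mathcal U_P(B_T-\xi)\big],\qquad J_\emptyset:=0 .$$
The two values compared in [8] are
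$$U_0^P:=\sup_{(\xi,Z)\in\mathcal C^{\rm SB}}\ \sup_{\widehat\xi\in\mathcal C}\ \min\big\{J_{\mathcal P_P\cap\mathcal P_A}(\xi,Z),\,J_{\mathcal P_P\setminus\mathcal P_A}(\widehat\xi,Z)\big\},\qquad \underline U_0^P:=\sup_{\mathfrak C^{\rm SB}}J_{\mathcal P_P\cap\mathcal P_A}.$$
In $U_0^P$, the Principal chooses a separate payment $\widehat\xi$ under the priors that the Agent excludes. If she must use one payment under all her priors, her criterion is $J_{\mathcal P_P}$. We treat both versions.

**Remark 4.1.** In [8], $Z$ is also locally $p$-integrable in time, and the filtration is completed slightly differently. Sections 4.2 and 4.3 hold unchanged with these conventions. The only sensitivities constructed there are constants and processes $Z\mathbf 1_{[0,\tau]}$, where $\tau$ is a hitting time for $X^Z$.

### 4.2 The Principal's problem

The following is our main result. It contains [8, Corollary 4.1].

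**Theorem 4.1.** *Let Assumption 2.1 hold. For every $\mathcal P\subset\mathcal P_P$, the criterion $J_{\mathcal P}$ has the same supremum over the four classes in (4.1). Moreover,*
$$U_0^P=\underline U_0^P .$$

*Proof.* Efforts are non-negative and $\widehat\alpha\le\Lambda$ under $\mathcal P_P$. Hence, for all $a\in\mathcal A$ and $\mathbb P\in\mathcal P_P$,
$$\mathbb E^{\mathbb P^a}\big[e^{-R_PB_T}\big]\le\mathbb E^{\mathbb P^a}\big[e^{-R_PN_T^a}\big]\le C:=e^{R_P^2\Lambda T/2}. \tag{4.2}$$

Fix $(\xi,Z)\in\mathcal S$ and $n>|R_0|+T|k(0)|$. With $\inf\emptyset=\infty$, define
$$\tau:=\inf\{t\in[0,T]:X_t^Z+(T-t)k(0)\le-n\},\qquad Z^n:=Z\mathbf 1_{[0,\tau]},$$
$$\xi^n:=-n\,\mathbf 1_{\{\tau\le T\}}+(\xi\wedge X_T^Z)\,\mathbf 1_{\{\tau=\infty\}}.$$
For $\mathbb P\in\mathcal P_P$, write $\mathbb Q:=\mathbb P^{a^\star(Z)}$ and $\mathbb Q^n:=\mathbb P^{a^\star(Z^n)}$. The two efforts agree up to $\theta:=\tau\wedge T$. Thus $\mathbb Q$ and $\mathbb Q^n$ agree on the events prior to $\theta$, and in particular on the measurable subsets of $\{\tau=\infty\}$.

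*Step 1: $(\xi^n,Z^n)\in\mathcal S_0$.* On $\{\tau=\infty\}$ we have $X_T^Z>-n$. Hence $|\xi^n|\le n+|\xi|$, and $\xi^n\in\mathcal C$.

On $\{\tau\le T\}$, continuity and $h(0)=-k(0)$ give
$$X_T^{Z^n}=X_\tau^Z+(T-\tau)k(0)=-n.$$
On $\{\tau=\infty\}$, we have $X_T^{Z^n}=X_T^Z\le\xi$, $\mathcal P_A$-q.s. So $\xi^n=X_T^{Z^n}$, $\mathcal P_A$-q.s.

Finally, the effort $a^\star(Z^n)$ vanishes after $\theta$, so
$$M_T^{Z^n}=M_\theta^Z\;\mathcal E\big(-R_P(B-B_{\cdot\wedge\theta})\big)_T.$$
Since $\widehat\alpha\le\Lambda$, the second factor has conditional $\mathbb Q^n$-mean one at time $\theta$. Therefore $\mathbb E^{\mathbb Q^n}[M_T^{Z^n}]=\mathbb E^{\mathbb Q}[M_\theta^Z]=1$, and $Z^n\in\mathcal Z$.

*Step 2: the Principal loses at most $Ce^{-R_Pn}$.* On $\{\tau=\infty\}$, the two measures agree and $\xi^n\le\xi$. On $\{\tau\le T\}$, we have $\xi^n=-n$ and can use (4.2). This gives
$$\mathbb E^{\mathbb Q^n}\big[e^{-R_P(B_T-\xi^n)}\big]\le\mathbb E^{\mathbb Q}\big[e^{-R_P(B_T-\xi)}\big]+Ce^{-R_Pn}.$$
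The error does not depend on $\mathbb P$, so
$$J_{\mathcal P}(\xi^n,Z^n)\ge J_{\mathcal P}(\xi,Z)-Ce^{-R_Pn}.$$
Letting $n\to\infty$ yields $\sup_{\mathcal S_0}J_{\mathcal P}\ge\sup_{\mathcal S}J_{\mathcal P}$, and the first claim follows from (4.1).

*Step 3: the two values.* By (4.2), $J_{\mathcal P_P\setminus\mathcal P_A}(-n,Z)\to0$. Since all utilities are non-positive, $U_0^P=\sup_{\mathcal C^{\rm SB}}J_{\mathcal P_P\cap\mathcal P_A}$. By the first claim, this equals $\underline U_0^P$. ∎

### 4.3 Application to the non-learning model

Put
$$f(z,\alpha):=a^\star(z)-k(a^\star(z))-\frac\alpha2q(z).$$
This function is continuous in $z$ and tends to $-\infty$ as $|z|\to\infty$, so it has a maximiser. Substituting $dB=dN^{a^\star(Z)}+a^\star(Z)dt$ in the definition of $X^Z$ gives, for any beliefs,
$$e^{-R_P(B_t-X_t^Z)}=M_t^Z\exp\Big(R_PR_0-R_P\int_0^tf(Z_s,\widehat\alpha_s)ds\Big). \tag{4.3}$$
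The next statement contains [8, Theorems 4.1 and 4.2], and allows a general cost.

**Theorem 4.2.** *Consider the non-learning model.*

(i) *If $D_A\cap D_P=\emptyset$, then $U_0^P=\underline U_0^P=\sup_{\mathfrak C^{\rm SB}}J_{\mathcal P_P}=0$.*

(ii) *If $D_A\cap D_P\ne\emptyset$, let $z^\star$ maximise $f(\cdot,\alpha^\star)$ and let $\gamma\in G(z^\star)$. The pair $(\xi_{z^\star,\gamma,a^\star(z^\star)},z^\star)$ belongs to $\mathfrak C^{\rm SB}$, with $y=0$ and $\Gamma=\gamma-R_A(z^\star)^2$. It maximises both $J_{\mathcal P_P}$ and $J_{\mathcal P_P\cap\mathcal P_A}$ over $\mathcal S$, and both maxima equal*
$$U_0^P=\underline U_0^P=\mathcal U_P\big(Tf(z^\star,\alpha^\star)-R_0\big).$$
*One may take $\Gamma=0$ if $\overline\alpha^P\le\overline\alpha^A$, and $\Gamma=-q(z^\star)$ if $\overline\alpha^A\le\overline\alpha^P$.*

(iii) *If, in (ii), $k(a)=\kappa a^2/2$, then*
$$z^\star=\frac{1+\kappa\alpha^\star R_P}{1+\kappa\alpha^\star(R_A+R_P)},$$
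*provided that this number is at most $\kappa a_{\max}$.*

The proviso in (iii) is tacit in [8], where the response is written $a^\star(z)=z/\kappa$.

*Proof.* For constants $z,\gamma$ and $\Gamma:=\gamma-R_Az^2$, the definitions give
$$\xi_{z,\gamma,a^\star(z)}=X_T^z+K_T^\Gamma.$$
Constants belong to $\mathcal Z$, and $K^\Gamma$ is bounded. It is also minimal, because it stops growing if a prior is continued with a constant variance minimising $\alpha\Gamma$ over $D_A$. So $(\xi_{z,\gamma,a^\star(z)},z)\in\mathfrak C^{\rm SB}$, and Lemma 2.1 gives
$$J_{\mathcal P_P}(\xi_{z,\gamma,a^\star(z)},z)=\mathcal U_P\Big(T\big(a^\star(z)-k(a^\star(z))-\tfrac12\pi(z,\gamma)\big)-R_0\Big).$$
By Lemma 2.2, this proves (i) and shows that the pair in (ii) achieves the stated value of $J_{\mathcal P_P}$.

Conversely, suppose that the intervals meet, and let $(\xi,Z)\in\mathcal S$. Since $\mathbb P_\star$ is a common prior and $M_T^Z$ has mean one, (4.3) gives
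$$J_{\mathcal P_P}(\xi,Z)\le J_{\mathcal P_P\cap\mathcal P_A}(\xi,Z)\le\mathbb E^{\mathbb P_\star^{a^\star(Z)}}\big[\mathcal U_P(B_T-X_T^Z)\big]\le\mathcal U_P\big(Tf(z^\star,\alpha^\star)-R_0\big).$$
This proves (ii). The two particular values of $\Gamma$ correspond to $\gamma_+$ and $\gamma_-$.

In (iii), for $z\in[0,\kappa a_{\max}]$ we have
$$f(z,\alpha^\star)=\frac z\kappa-\frac{z^2}{2\kappa}-\frac{\alpha^\star}2q(z).$$
This concave parabola has its vertex at the stated number, which exceeds $z_F$. So $z_F$ also lies in the interval. On each side of the interval, $a^\star$ is constant and $q$ increases as $z$ moves away. The vertex is therefore the global maximiser. ∎

### 4.4 Comments

**Incentive compatibility.** Let $\ell(z,a):=h(z)-az+k(a)\ge0$, which vanishes only at $a=a^\star(z)$. For every effort $a$, the definition of $X^Z$ gives
$$e^{-R_A(X_t^Z-\int_0^tk(a_s)ds)}=e^{-R_AR_0}\;\mathcal E\Big(-R_A\int_0^\cdot Z_sdN^a_s\Big)_t\;e^{R_A\int_0^t\ell(Z_s,a_s)ds}. \tag{4.4}$$
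In the proof of Theorem 4.1, $X^{Z^n}$ is bounded below. The stochastic exponential in (4.4) is then bounded, and so has mean one. Under every prior of the Agent, the contract $\xi^n$ therefore gives him the certainty equivalent $R_0$ with the effort $a^\star(Z^n)$, and at most $R_0$ with any other. Thus $a^\star(Z^n)$ is a best response, and the Agent is fully insured against ambiguity.

For the contracts of Theorem 4.2, the effort $a^\star(z)$ gives $R_0$ by Lemma 2.1. By (4.4), no effort gives more under a constant-variance prior for which $K^\Gamma=0$. So it is again a best response.

**The response rule is part of the statement.** Theorem 4.2 would be false if the Principal could choose freely among the Agent's best responses. Take $D_P=\{1\}$ and $D_A=[1,2]$, with a cost such that $a^\star(z_F)\ne a_F$, for instance a quadratic cost with $\kappa a_{\max}\ge1$. Let
$$Z:=z_F\mathbf 1_{\{\widehat\alpha=1\}},\qquad a:=a_F\mathbf 1_{\{\widehat\alpha=1\}},\qquad\xi:=X_T^Z+\int_0^T\ell(Z_s,a_s)ds .$$
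By (4.4), the effort $a$ gives the Agent $R_0$ under every prior. When $\widehat\alpha\equiv2$ we have $\xi=R_0+Tk(0)$, and no effort gives more than $R_0$. So $a$ is a best response.

Under the Principal's only prior, $(\xi,a)$ coincides with a first-best pair of Theorem 3.1. Her utility is then strictly larger than the value in Theorem 4.2, since $f(z,1)=h(1)-r/2$ would require both $z=z_F$ and $a^\star(z)=a_F$.

**Arbitrary contracts.** In [8], the class $\mathcal C^{\rm SB}$ is motivated by a representation of contracts through second-order backward SDEs. The theorems above do not use that representation. The next proposition gives an independent justification of the form of the contracts. We state it for $\mathcal P_P\subset\mathcal P_A$, since, by Step 3 above, only common priors are used to evaluate a contract in $U_0^P$.

Let $\mathcal B$ be the set of $\beta$ such that the law of $B^\beta$ lies in $\mathcal P_A$. We call $\mathcal P_A$ *stable under pasting* if the following holds. Whenever $\beta,\beta'\in\mathcal B$, $E\in\mathcal F_t$, and $B^\beta=B^{\beta'}$ on $[0,t]$ a.s. on $E$, the process equal to $\beta'$ on $(t,T]\times E$ and to $\beta$ elsewhere belongs to $\mathcal B$. This is an elementary form of the stability required in [8, Assumption 2.1]. It holds whenever the priors are defined by a constraint $\widehat\alpha_t\in D_A(t,\omega)$.

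**Proposition 4.1.** *Suppose that $\mathcal P_A$ is stable under pasting and contains $\mathcal P_P$. Let $\xi\in\mathcal C$ and $a\in\mathcal A$ satisfy $c^A(\xi,a)\ge R_0$. Then there is $Z$ such that $(\xi,Z)\in\mathcal S$ and $c^A(\xi,a^\star(Z))\ge c^A(\xi,a)$. In particular, if $a$ is a best response to $\xi$, so is $a^\star(Z)$.*

The proof is in the Appendix.

## 5 Comparison with the literature

(i) The first-best proof in [8] uses a Lagrange multiplier, Gâteaux derivatives in an Orlicz space, and separate optimisations over five subsets of $\mathcal Q$. We keep from it the idea of evaluating both parties under $\mathbb P_\star$. The use of Hölder's inequality for risk sharing is due to Martin and Réveillac [7]. The role of the quadratic variation in aligning the two worst cases, which underlies Lemma 2.2, is emphasised by Sung [13].

(ii) The main simplification is the proof of Theorem 4.1. It replaces the approximation of $K$, the supersolution argument and the comparison principle of [8, Section 4.3.3]. The inequality $K_T\ge0$ is already used in [8] for the upper bound in the non-learning model, and our upper bound in Theorem 4.2 is that argument. The payment $-n$ also appears there, for disjoint beliefs. What is added here is the stopped contract, which makes the deletion of $K$ admissible for general beliefs. Theorem 4.1 is an equality of values, and we do not claim that the supremum is attained.

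(iii) The deletion of $K$ relies on the effort being a function of $Z$ alone. When the Agent controls the volatility, $K$ itself provides incentives. That problem is treated in [3], by Chiusolo and Hubert [1] without second-order backward SDEs, and by Chiusolo, Hubert, Possamaï and Touzi [2]. In the model of [5], the effort may also depend on the level of the continuation value. We make no claim about these models.

## Appendix

*Proof of Proposition 4.1.* Put
$$c:=c^A(\xi,a),\qquad \eta:=L_T^a\,e^{-R_A(\xi-\int_0^Tk(a_s)ds)},\qquad x:=e^{-R_Ac}=\sup_{\mathbb P\in\mathcal P_A}\mathbb E^{\mathbb P}[\eta].$$
We first find a predictable $H$ such that
$$\eta\le x\,\mathcal E\Big(\int_0^\cdot H_sdB_s\Big)_T,\qquad\mathcal P_A\text{-q.s.} \tag{A.1}$$
This is a superhedging statement. We follow the classical construction of El Karoui and Quenez [4], adapted to uncertain volatility in [12, 9], and glue the strategies by a well-ordering.

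*Step 1: one prior at a time.* Work under $\mathbb P_0$. For $\beta\in\mathcal B$, let
$$V_t^\beta:=\operatorname{ess\,sup}\Big\{\mathbb E^{\mathbb P_0}\big[\eta(B^{\beta'})\,\big|\,\mathcal F_t\big]:\ \beta'\in\mathcal B,\ B^{\beta'}=B^\beta\text{ on }[0,t]\Big\}.$$
By pasting, this family is directed upwards. The set of competitors $\beta'$ decreases with $t$. Hence $V^\beta$ is a supermartingale, with $V_0^\beta=x$ and $V_T^\beta=\eta(B^\beta)>0$.

Let $\overline V^\beta$ be its right limit along the rationals, with $\overline V_T^\beta:=V_T^\beta$. This is a strictly positive càdlàg supermartingale with $\overline V_0^\beta\le x$. Let $\mu^\beta$ be the local martingale, null at $0$, in its Doob–Meyer decomposition. Then $x+\mu^\beta\ge\overline V^\beta>0$. By Itô's representation theorem, there is an $(\mathcal F_t)$-predictable $H^\beta$ with
$$x+\mu^\beta=x\,\mathcal E\Big(\int_0^\cdot H_s^\beta dB_s^\beta\Big),$$
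and the terminal value of this process dominates $\eta(B^\beta)$.

*Step 2: consistency.* Let $\beta,\beta'\in\mathcal B$ and $E_t:=\{B^\beta=B^{\beta'}\text{ on }[0,t]\}$. Any competitor for $V_t^{\beta'}$ can be pasted onto $\beta$ on $E_t$, and symmetrically. Thus $V_t^\beta=V_t^{\beta'}$ a.s. on $E_t$.

On $E_T$, the paths of $\overline V^\beta$ and $\overline V^{\beta'}$ therefore coincide. So do their covariations with $B$, and hence so do $\mu^\beta$ and $\mu^{\beta'}$. It follows that $H^\beta=H^{\beta'}$, $dt\otimes d\mathbb P_0$-a.e. on $[0,T]\times E_T$.

*Step 3: gluing.* Let $W:=\int_0^\cdot\widehat\alpha_s^{-1/2}dB_s$, so that $W(B^\beta)=B$, $\mathbb P_0$-a.s., for each $\beta\in\mathcal B$. Fix Borel versions of the maps $B^\beta$. By the continuum hypothesis, $\mathcal B$ can be well ordered so that every element has at most countably many predecessors.

For $\omega\in\Omega$, take the first $\beta$ with $B^\beta(W(\omega))=\omega$, and put $H(\omega):=H^\beta(W(\omega))$. If there is no such $\beta$, put $H(\omega):=0$.

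Under the law of a given $B^\beta$, the selected index is a.s. $\beta$ or one of its countably many predecessors. By Step 2, almost surely $H_t=H_t^\beta(W)$ for a.e. $t$. The Lipschitz process $\int_0^\cdot\arctan H_s\,ds$ is thus adapted under every prior, and its left derivative provides a predictable version of $H$. Step 1 now gives (A.1).

*Step 4: the sensitivity.* Let $Z:=(a\widehat\alpha^{-1}-H)/R_A$. The product formula for stochastic exponentials gives
$$\mathcal E\Big(\int_0^\cdot H_sdB_s\Big)=L^a\,\mathcal E\Big(-R_A\int_0^\cdot Z_sdN_s^a\Big).$$
Divide (A.1) by $L_T^a$ and use (4.4) with $\ell\ge0$. We obtain
$$\xi\ge c-R_0+X_T^Z\ge X_T^Z,\qquad\mathcal P_A\text{-q.s.}$$
Now apply (4.4) with the effort $a^\star(Z)$. Here $\ell=0$ and the stochastic exponential is a supermartingale, so $c^A(\xi,a^\star(Z))\ge c$.

*Step 5: $Z\in\mathcal Z$.* Let $\mathbb P\in\mathcal P_P$ and $\mathbb Q:=\mathbb P^{a^\star(Z)}$. The same supermartingale property, the inequality $X_T^Z\le\xi$ and Jensen's inequality give
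$$X_t^Z\le\mathbb E^{\mathbb Q}[\xi\,|\,\mathcal F_t]+T|k(0)|.$$
We also have $B_t\ge\mathbb E^{\mathbb Q}[B_T|\mathcal F_t]-Ta_{\max}$ and $f\le h(1)$. By (4.3) and Jensen's inequality again, there is a constant $C'$ such that
$$M_t^Z\le C'\,\mathbb E^{\mathbb Q}\big[e^{R_P(\xi-B_T)}\,\big|\,\mathcal F_t\big].$$
The variable $e^{R_P(\xi-B_T)}$ is integrable, since $\xi\in\mathcal C$ and $\widehat\alpha\le\Lambda$. So the positive local martingale $M^Z$ is dominated by a uniformly integrable martingale, and is itself a martingale. Hence $(\xi,Z)\in\mathcal S$. ∎
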